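\documentclass[11pt]{article}

\usepackage{latexsym,amsmath,amssymb}

\newcommand{\inn}{\mathbf{in}}
\newcommand{\out}{\mathbf{out}}
\newcommand{\nott}{\mathbf{not}\,}
\newcommand{\lar}{\leftarrow}
\newcommand{\cln}{\!:\!}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\fr}{\mathit{free}}
\newcommand{\Line}{\textsc{Line}}
\newcommand{\PU}{\textsf{PromiseUEOPL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Deterministic annotated revision programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An annotated revision program describes how to update a database whose
information may be incomplete or contradictory. We call a program
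deterministic if every initial valuation, consistent or not, has exactly
one justified revision. We settle the complexity of finite deterministic
programs. Recognizing them is coNP-complete. Computing the revision is
complete for \PU, the promise version of the class Unique End of Potential
Line. Both results hold for every nontrivial finite distributive lattice of
annotations, and also when the lattice is given in the input by tables or
as a set of experts. We obtain the same two results for propositional normal
logic programs that have exactly one stable model under every addition of
facts. Finally, for acyclic programs annotated by sets of experts and for
consistent initial valuations, we show that the revision can be computed in
polynomial time if it stays unique when initial information is both
withdrawn and asserted as facts.
\end{abstract}

\section{Introduction}

Revision programs were introduced by Marek and Truszczy\'nski
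\cite{mt95,mt98} as a declarative language for database updates. Their
rules are built of revision atoms $\inn(a)$ and $\out(a)$, and their
semantics assigns to an initial database a collection of {\em justified
revisions}. Fitting \cite{fit95} attached elements of a lattice to revision
atoms. A database then becomes a {\em valuation}, which records the evidence
for and against each atom. We use the semantics of annotated programs given
by Marek, Pivkina and Truszczy\'nski \cite{mpt02}.

A database may have no justified revision, or several. A program that is to
serve as an update operation should produce exactly one, whatever the
initial state. This concern is as old as the formalism. Two syntactic
classes of unannotated programs with this property, the {\em safe} and the
{\em stratified} programs, were exhibited in \cite{mt95}. For both, the
revision can be computed in polynomial time, although the existence of a
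revision is NP-complete in general. A program may, however, have unique
revisions for reasons that are not visible in its dependency graph.

\begin{example}\label{ex-cycle}{\rm
Let the lattice be $\{\bot,\top\}$ and let $P$ consist of the rules
\begin{eqnarray*}
(\out(b_i)\cln\top) & \lar & (\inn(a_i)\cln\top)\\
(\out(a_i)\cln\top) & \lar & (\inn(a_{i+1})\cln\top),(\inn(b_{i+2})\cln\top)
\end{eqnarray*}
for $i=0,1,2$, with indices taken modulo 3. If all six atoms are initially
``in'', each of them is threatened by some rule, and there is no obvious
place to start the evaluation. Nevertheless, every valuation has exactly one
$P$-justified revision (see Example \ref{ex-cont}).
}\hfill$\Box$
\end{example}

We call a program with this property {\em deterministic}. The goal of this
paper is to find out how much determinism, by itself, helps in computing the
revision. The answer is given by the class \PU\ of Fearnley, Gordon, Mehta
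and Savani \cite{fgms20}. It consists of the search problems that reduce to
finding the end of a single, succinctly described path along which a
potential increases.

\begin{theorem}\label{main}
Fix a finite distributive lattice with a De Morgan complement and at least
two elements, and consider finite programs annotated in it.
\begin{enumerate}
\item Deciding whether a program is deterministic is coNP-complete.
\item Computing the $P$-justified revision of $I$, given a valuation $I$ and
a program $P$ promised to be deterministic, is \PU-complete.
\end{enumerate}
The same holds if the lattice is a part of the input, given by its tables or
as the lattice of subsets of a listed set of experts.
\end{theorem}

Thus, determinism does lower the complexity. Its definition has the form
``for every valuation there is a revision'', and yet its failure always has
a short proof. Moreover, computing the revision reduces to a total search
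problem in $\mathsf{PPAD}\cap\mathsf{PLS}$ \cite{fgms20}, and so it is not
NP-hard unless $\mathrm{NP}=\mathrm{coNP}$. Both facts come from the feature
that annotations add to revision programming: information can be withdrawn
from a valuation without being replaced by its opposite.

On the other hand, deterministic programs can express every problem in \PU.
These include solving simple stochastic games, solving P-matrix linear
complementarity problems, and finding the sink of a unique sink orientation
\cite{fgms20}. Under cryptographic assumptions the class contains problems
with no polynomial-time algorithm \cite{bpr15,hy17,fgms20}. Under those
assumptions, the algorithms for safe and stratified programs have no
polynomial-time extension to all deterministic annotated programs.

Earlier complexity results on revision programs \cite{mt98,ct11} concern
mainly the existence and properties of revisions of one given database, and
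the case of a lattice given in the input was left open in \cite{mpt02}.
Theorem \ref{main} settles that case for deterministic programs. In logic
programming, the existence of models for all inputs was studied by
Papadimitriou and Yannakakis \cite{py97}, and graph conditions sufficient
for uniqueness can be found in \cite{tbsf25}. We know of no earlier
completeness result for \PU\ in either formalism. Our upper bound is an
instance of a known principle, that downward self-reducibility together with
uniqueness of solutions yields a unique line \cite{hmr23,ggls25}. The main
work is in the lower bound. Like the hardness proof for one-permutation
discrete contraction in \cite{fgms20}, it halves the line repeatedly. That
proof needs uniqueness only when coordinates are fixed in one prescribed
order. We need it when an arbitrary part of the input is withdrawn.

The paper is organized as follows. In Section \ref{prelim}, we recall the
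definitions and describe justified revisions without reducts. In Section
\ref{upper}, we prove the upper bounds of Theorem \ref{main}, and in Section
\ref{lower}, the lower bounds. In Section \ref{lp}, we prove a counterpart of
Theorem \ref{main} for propositional normal logic programs that have one
stable model under every addition of facts. In Section \ref{easy}, we show
that robustness under withdrawals and additions together gives a
polynomial-time algorithm, for acyclic programs annotated by sets of experts
and consistent initial valuations. Section \ref{concl} lists open problems.

\section{Preliminaries}\label{prelim}

Throughout, programs and the universe $U$ of atoms are finite, and $\cal T$
is a finite distributive lattice with bounds $\bot\neq\top$ and an order
reversing involution $\alpha\mapsto\overline{\alpha}$. The revision atoms
$\inn(a)$ and $\out(a)$ are {\em dual} to each other, and the dual of $l$ is
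denoted by $l^D$. An annotated revision rule has the form
\[
(l\cln\alpha)\lar(l_1\cln\alpha_1),\ldots,(l_n\cln\alpha_n),
\]
where $l,l_1,\ldots,l_n$ are revision atoms and
$\alpha,\alpha_1,\ldots,\alpha_n\in{\cal T}$. A program is {\em acyclic} if
the revision atoms can be ordered so that, in each rule, $l_1,\ldots,l_n$
precede $l$. Dual atoms are treated here as unrelated, so the program of
Example \ref{ex-cycle} is acyclic.

A {\em valuation} is a mapping from revision atoms to $\cal T$; we identify
it with the corresponding ${\cal T}^2$-valuation of \cite{mpt02}. The
pointwise (knowledge) ordering of valuations is denoted by $\leq$, and its
meet and join by $\otimes$ and $\oplus$. The {\em conflation} of $B$ is given
by $(-B)(l)=\overline{B(l^D)}$, and $B$ is {\em consistent} if $B\leq -B$. A
{\em lower cover} of $B$ is a maximal valuation strictly below $B$.

A valuation $B$ satisfies $(l\cln\alpha)$ if $\alpha\leq B(l)$. For a rule
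$\rho$, let $\body(\rho)$ and $\head(\rho)$ be the least valuations that
satisfy its body and its head. We put
\[
T_P(B)=\bigoplus\{\head(\rho):\rho\in P,\ \body(\rho)\leq B\}.
\]
A {\em model} of $P$ is a valuation $B$ with $T_P(B)\leq B$. The least model
above $B$ is denoted by $\cl_P(B)$.

The {\em reduct} $P_R|I$ of \cite{mpt02} keeps the rules whose bodies are
satisfied by $R$. In their bodies it replaces each $(l\cln\alpha)$ by
$(l\cln\gamma)$, where $\gamma$ is the least element with
$\alpha\leq I(l)\vee\gamma$. The least model of the reduct is its {\em
necessary change}. In other words, the necessary change is the least
valuation $C$ such that, for every $\rho\in P$,
\begin{equation}\label{nc}
\body(\rho)\leq R\otimes(I\oplus C)\quad\mbox{implies}\quad
\head(\rho)\leq C.
\end{equation}
The valuation $R$ is a {\em $P$-justified revision} of $I$ (briefly, a
revision of $I$) if $R=(I\otimes -C)\oplus C$.

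\begin{definition}
A program $P$ is {\em deterministic} if every valuation has exactly one
$P$-justified revision. It is {\em deterministic below} $I$ if this holds for
every valuation $J\leq I$.
\end{definition}

The following lemma is the annotated form of the familiar description of
justified revisions by means of inertia \cite{mt98}. The necessity of its
second equation is Lemma 5.4 of \cite{mpt02}.

\begin{lemma}\label{char}
A valuation $R$ is a $P$-justified revision of $I$ if and only if
\[
R=\cl_P(I\otimes R)\qquad\mbox{and}\qquad
R=(I\otimes -T_P(R))\oplus T_P(R).
\]
\end{lemma}
Proof. Let $C$ be the necessary change of $P_R|I$. By (\ref{nc}), we have
$C\leq T_P(R)$, with equality if $R\leq I\oplus C$.

$(\Rightarrow)$ Here $R\leq I\oplus C$, so $C=T_P(R)$ and the second equation
holds. In particular, $R$ is a model, and $B=\cl_P(I\otimes R)$ satisfies
$B\leq R$. By distributivity, $R\otimes(I\oplus B)=(I\otimes R)\oplus B=B$.
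Since $B$ is a model, it satisfies (\ref{nc}) in place of $C$, and so
$C\leq B$. Also, $I\otimes -C\leq I\otimes R\leq B$. Hence, $R\leq B$.

$(\Leftarrow)$ We have $C\leq T_P(R)\leq R$. Thus, $R\otimes(I\oplus C)$ lies
above $C$ and, by (\ref{nc}), it is a model. It lies above $I\otimes R$, too,
so the first equation gives $R\leq I\oplus C$. Therefore, $C=T_P(R)$, and the
second equation says that $R$ is a revision of $I$. \hfill$\Box$

\begin{example}[continuation of Example \ref{ex-cycle}]\label{ex-cont}{\rm
Let $S$ be the set of atoms that are initially ``in''. By Lemma \ref{char},
revisions correspond to the sets $X$ that consist of precisely those atoms of
$S$ which are not removed by a rule whose body holds in $X$. If some $a_i$,
say $a_1$, is not in $S$, then $a_0$ cannot be removed, and the status of the
other atoms follows one by one. Suppose that $S$ contains all $a_i$. Removing
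$a_i$ requires $b_{i+2}\in X$, hence the removal of $a_{i+2}$, and hence
$a_i\in X$. So the only solution is $X=\{a_0,a_1,a_2\}$.
}\hfill$\Box$
\end{example}

When $\cal T$ is a part of the input, we assume that its height is
polynomial, that its elements have unique codes of polynomial length, and
that the codes can be recognized, the operations evaluated, and lower covers
listed in polynomial time. This is so for lattices given by tables and for
the lattice ${\cal T}_X$ of subsets of a listed set $X$ of experts. Then
$\cl_P$ is computable in polynomial time and, by Lemma \ref{char}, revisions
can be verified in polynomial time.

\begin{definition}
An instance of the problem \Line\ consists of circuits that describe a set
$W\subseteq\{0,1\}^N$, a {\em potential} $\pi:W\to\{0,\ldots,2^d-1\}$ and a
{\em successor} function $\sigma:W\to W$, together with an element of
potential $0$. Here $N,d\geq1$. It is promised that $\pi$ is injective, that
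$\sigma$ fixes the element of the largest potential, and that it maps every
other element to the element with the next larger potential. The task is to
find the element of the largest potential.
\end{definition}

Up to encoding, these are the instances of \textsc{UniqueForwardEOPL} that
have no violations, and \Line\ is complete for \PU\ \cite{fgms20}. (The
problem that defines the class also supplies a predecessor circuit; it is
shown in \cite{fgms20} that this makes no difference.) All our reductions
run in polynomial time and preserve promises.

\section{Withdrawing information}\label{upper}

A revision does not depend on the part of the initial valuation that it
discards. Both upper bounds follow from this observation.

\begin{lemma}\label{withdraw}
Every revision of $J$ is equal to $\cl_P(J)$ or is a revision of a lower cover
of $J$.
\end{lemma}
Proof. Let $R$ be a revision of $J$. If $J\leq R$, then $R=\cl_P(J)$ by Lemma
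\ref{char}. Otherwise, $J$ has a lower cover $J'\geq J\otimes R$, and
$J'\otimes R=J\otimes R$. Since $J\otimes -T_P(R)\leq J\otimes R\leq J'$, we
also have $J'\otimes -T_P(R)=J\otimes -T_P(R)$. So both equations of Lemma
\ref{char} hold for $J'$. \hfill$\Box$

\begin{theorem}\label{conp}
Deciding whether a program is deterministic is in coNP, also when $\cal T$ is
a part of the input.
\end{theorem}
Proof. We use two kinds of certificates. The first is a valuation with two
different revisions. The second is a valuation $J$ together with one revision
of each of its lower covers, such that neither $\cl_P(J)$ nor any of the
listed valuations is a revision of $J$. Both can be checked in polynomial
time.

A deterministic program has no certificate of the first kind and, by Lemma
\ref{withdraw}, none of the second kind. If $P$ is not deterministic and has
no certificate of the first kind, then some valuation has no revision. A
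minimal such valuation yields a certificate of the second kind. \hfill$\Box$

\medskip
Lemma \ref{withdraw} also gives a recursive procedure for computing
revisions. It may take exponential time, but its intermediate states are
unique and can be verified. As in \cite{hmr23,ggls25}, we arrange them into a
line.

\begin{theorem}\label{member}
Computing the revision of $I$ under a program that is deterministic below $I$
reduces to \Line, also when $\cal T$ is a part of the input.
\end{theorem}
Proof. List the lower covers of each valuation $J$ in a fixed order, and let
$k(J)$ be their number. Let $H$ be a polynomial bound on all $k(J)$ and on the
height of the lattice of valuations. A {\em state} is a sequence of lists
$(L_0,\ldots,L_s)$ such that, with $J_0=I$,
\begin{enumerate}
\item $L_i$ consists of revisions of the first $|L_i|$ lower covers of $J_i$;
\item for $i<s$, we have $|L_i|<k(J_i)$, and $J_{i+1}$ is the lower cover
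number $|L_i|+1$ of $J_i$;
\item $|L_s|=k(J_s)$.
\end{enumerate}
States have polynomial size and can be recognized in polynomial time. Let $W$
be the set of their codes. The potential of a state is the number written in
base $H+1$ by the digits $|L_0|,\ldots,|L_s|$, padded on the right with zeros
to length $H+1$.

The digits determine the valuations $J_i$ and the place where the sequence
ends. So no digit string of a state is a proper prefix of another one. Since
$P$ is deterministic below $I$, the digits determine the lists as well. Hence,
the potential is injective. The state in which all lists are empty has
potential $0$.

Given a state, we can find the revision of $J_s$ by testing $\cl_P(J_s)$ and
the members of $L_s$ (Lemma \ref{withdraw}). If $s=0$, the state has the
largest potential, and we have found the revision of $I$. If $s>0$, we append
the revision to $L_{s-1}$, delete $L_s$, and add empty lists until condition 3
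holds. The result has the lexicographically next digit string. This defines
the successor. \hfill$\Box$

\begin{remark}{\rm
Theorem \ref{member} applies also to the lattice $[0,1]$ with rational
annotations. The numbers occurring in $P$ and $I$, their complements, $0$ and
$1$ form a finite chain. By Lemma \ref{char}, a valuation with values in this
chain has the same revisions over the chain as over $[0,1]$.
}\end{remark}

\section{Encoding a line in a deterministic program}\label{lower}

It is easy to write a program that guesses and checks the end of a line when
it is started from one particular valuation. The difficulty is that every
other valuation must have exactly one revision, too. In particular, when a
withdrawal rules out the intended guess, a replacement must appear, and it
must be possible to verify the replacement without knowing that guess. We
first reduce the task to a question about finite sets.

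Let $A$ be a finite set and let $1\leq K<|A|$. Suppose that a subset
$\fr(Z)\subseteq Z$ is assigned to every $K$-element set $Z\subseteq A$. We
call such a set $Z$ a {\em completion} of $D\subseteq A$ if
\[
Z\setminus\fr(Z)\subseteq D\subseteq Z.
\]
For a valuation $B$ on a universe that contains $A$, let
$D(B)=\{a\in A:B(\inn(a))\neq\top\}$.

\begin{lemma}\label{slice}
Given $A$, $K$ and a circuit for $\fr$, one can construct in polynomial time
an acyclic program $P$, with $\top$ as its only annotation, such that for
every valuation $I$:
\begin{enumerate}
\item if $|D(I)|>K$, then $I$ has exactly one revision;
\item if $|D(I)|\leq K$, then $R\mapsto D(R)$ is a bijection between the
revisions of $I$ and the completions of $D(I)$.
\end{enumerate}
\end{lemma}
Proof. Let $\kappa=|A|-K$. For $a\in A$ and $X\subseteq A$, let $g_a(X)$ be
true if $|X|>\kappa$, or if $|X|=\kappa$ and $a\in\fr(A\setminus X)$. These
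are slice functions, and Berkowitz's construction \cite{ber82} gives monotone
circuits for them. Namely, take a circuit that is correct when $|X|=\kappa$
and push its negations to the inputs. Replace each negated input by a monotone
circuit for ``at least $\kappa$ of the other inputs are true''. Then take the
conjunction with $|X|\geq\kappa$ and the disjunction with $|X|>\kappa$.

The atoms of $P$ are the elements of $A$, which serve as the inputs, and the
other gates of these circuits. We omit the annotation $\top$. A gate
$g=g'\wedge g''$ contributes the rule $\inn(g)\lar\inn(g'),\inn(g'')$. A gate
$g=g'\vee g''$ contributes $\inn(g)\lar\inn(g')$ and $\inn(g)\lar\inn(g'')$.
Writing $g_a$ also for the output gate of the circuit for $g_a$, we add
\[
\out(a)\lar\inn(g_a)\quad(a\in A)\qquad\mbox{and}\qquad
\out(g)\lar\quad(g\notin A).
\]

Let $R$ be a revision of $I$, let $C=T_P(R)$ and let $X=A\setminus D(R)$. The
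values of $C$ are $\bot$ and $\top$, and $R=(I\otimes -C)\oplus C$. For a gate
$g\notin A$ we have $C(\out(g))=\top$, and so $R(\inn(g))=C(\inn(g))$,
regardless of $I$. By induction on the circuit, $C$ equals the valuation $C_X$
that assigns $\top$ to $\out(g)$ for all $g\notin A$, to $\inn(g)$ for the
gates $g\notin A$ true on $X$, and to $\out(a)$ for those $a$ for which
$g_a(X)$ is true, and assigns $\bot$ to all other revision atoms. Thus, $X$
determines $R$. Since $R(\inn(a))=I(\inn(a))\wedge\overline{C(\out(a))}$, we
get
\begin{equation}\label{fix}
X=\{a\in A\setminus D(I): g_a(X)\mbox{ is false}\}.
\end{equation}

Conversely, let $X$ satisfy (\ref{fix}) and put $R=(I\otimes -C_X)\oplus C_X$.
Then $A\setminus D(R)=X$ and $T_P(R)=C_X$, so $R$ is a model. The valuation
$I\otimes R$ assigns $\top$ to $\inn(a)$ for all $a\in X$. By induction on the
circuit, $C_X\leq\cl_P(I\otimes R)$. Since $R\leq(I\otimes R)\oplus C_X$, we
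get $R=\cl_P(I\otimes R)$. By Lemma \ref{char}, $R$ is a revision of $I$.

It remains to solve (\ref{fix}). Put $Z=A\setminus X$. If $|Z|<K$, the
equation says that $Z=A$, which is impossible. If $|Z|>K$, it says that
$Z=D(I)$. If $|Z|=K$, it says that $Z=D(I)\cup\fr(Z)$, that is, that $Z$ is a
completion of $D(I)$. Both assertions follow. \hfill$\Box$

\begin{theorem}\label{conphard}
For every $\cal T$, deciding whether a program is deterministic is coNP-hard.
\end{theorem}
Proof. Let $\varphi$ be a formula in variables $y_1,\ldots,y_n$, where
$n\geq2$. Let $A$ be the ordered set $y_1,\neg y_1,\ldots,y_n,\neg y_n$, and
let $K=n$. Put $\fr(Z)=Z$ if $Z$ is a truth assignment that satisfies
$\varphi$. Otherwise, let $\fr(Z)$ be the longest initial segment of $A$
contained in $Z$. If $\varphi$ is unsatisfiable, each $D$ with $|D|\leq K$ has
exactly one completion, obtained by adding the first $K-|D|$ elements of
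$A\setminus D$. If $\varphi$ is satisfiable, the empty set is completed both
by a satisfying assignment and by the first $n$ elements of $A$, which do not
form an assignment. Now apply Lemma \ref{slice}. \hfill$\Box$

\medskip
For the rest of this section we fix an instance of \Line. For
$0\leq t\leq2^d$, let $v_t$ be the element of $W$ with the largest potential
not exceeding $t$. Thus, $v_0$ is given and $v_{2^d}$ is sought. We can test in
polynomial time whether $x=v_t$: this holds precisely when $x\in W$,
$\pi(x)\leq t$, and either $\sigma(x)=x$ or $\pi(\sigma(x))>t$. We can also
compute $v_{t+1}$ from $t$ and $v_t$, as it is $v_t$ or $\sigma(v_t)$.

The withdrawn information will spell out a string of bits, which we read as
the record of a binary search on the line. Let $r=dN$ and let $b$ be a string
of at most $r$ bits. Cut $b$ into words of length $N$ and a remainder $u$ of
length less than $N$. Start with $\mathit{lo}=0$ and $\mathit{hi}=2^d$, and
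process the words in order. If the current word equals $v_t$, where
$t=(\mathit{lo}+\mathit{hi})/2$, replace $\mathit{lo}$ by $t$. Otherwise,
replace $\mathit{hi}$ by $t$. The final values of $\mathit{lo}$ and
$\mathit{hi}$ can be computed from $b$ in polynomial time. So can
$v_{\mathit{lo}}$, which is $v_0$ or one of the words.

If $|b|<r$, we put $m(b)=(\mathit{lo}+\mathit{hi})/2$ and
\[
h(b)=\begin{cases}
\mathit{hi}, & \mbox{if $u$ is a prefix of $v_{m(b)}$},\\
m(b), & \mbox{otherwise}.
\end{cases}
\]
The {\em expected bit} $c(b)$ is the bit number $|u|+1$ of $v_{m(b)}$. The
{\em message} $\mu(b)$ is the string $v_{m(b)}v_{h(b)}$ of length $2N$. If
$|b|=r$, we put $h(b)=\mathit{hi}=\mathit{lo}+1$ and let $\mu(b)$ be empty.
The message of the empty string contains $v_{2^d}$.

\begin{lemma}\label{search}
The following can be done in polynomial time, given a string $b$ with $|b|<r$.
\begin{enumerate}
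\item Test whether a given string equals $\mu(b)$ and, if so, compute $c(b)$.
\item Given a bit $\beta$ and the message $\mu(b\beta)$, decide whether
$\beta=c(b)$ and, if so, compute $\mu(b)$.
\end{enumerate}
\end{lemma}
Proof. (1) Compute $m(b)$ and test the first half of the string. If it is
$v_{m(b)}$, it yields $c(b)$ and $h(b)$, and we can test the second half.

(2) We know $v_{h(b\beta)}$. Indeed, it is a part of the message if
$|b\beta|<r$, and it can be computed from $v_{\mathit{lo}}$ if $|b\beta|=r$.
Next, we find $v_{m(b)}$. Let $u$ be the remainder of $b$. If $|u\beta|<N$,
then $m(b\beta)=m(b)$, and $v_{m(b)}$ is in the message. If $|u\beta|=N$, we
test whether $u\beta=v_{m(b)}$. If the test fails, then $h(b\beta)=m(b)$. In
every case we obtain $v_{m(b)}$, and hence $c(b)$.

Suppose that $\beta=c(b)$. Then $u\beta$ is a prefix of $v_{m(b)}$ if and only
if $u$ is. Whether or not $u\beta$ is a full word, it follows that
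$h(b\beta)=h(b)$. So we know both halves of $\mu(b)$. \hfill$\Box$

\medskip
We now define $A$ and $\fr$. Let $K=2Nr$, let $q$ be a prime with
$K\leq q\leq2K$, and let
\[
A=\{1,\ldots,2K+1\}\times\{0,1\}\times\mathbb{F}_q\times\mathbb{F}_q,
\]
ordered lexicographically. The {\em block} $A_i$ consists of the elements with
the first coordinate $i$. Below, $D$ ranges over subsets of $A$ with at most
$K$ elements, and $E(D)=\{i:D\cap A_i\neq\emptyset\}$.

We assign to each set an unused block, by the bracketing rule of Greene and
Kleitman \cite{gk76}. For a finite set $E$ of positive integers and an integer
$t\geq0$, let $w_E(t)=t-2|E\cap\{1,\ldots,t\}|$. Let $t^*$ be the last point at
which $w_E$ attains its minimum, and put $\nu(E)=t^*+1$. Then
$\nu(E)\notin E$ and, since $w_E(t^*)\leq0$, we have $\nu(E)\leq2|E|+1$.
Adding $\nu(E)$ to $E$ lowers $w_E$ by 2 from $t^*+1$ on. Therefore, $\nu(E)$
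is the first point at which $w_{E\cup\{\nu(E)\}}$ attains its minimum, and $E$
can be recovered from $E\cup\{\nu(E)\}$. Note also that
$\nu(\{1,\ldots,j\})=j+1$ for all $j\geq0$.

We call $D'\subseteq D$ the {\em parent} of $D$ if $D\setminus D'$ is a
nonempty subset of the block $A_{\nu(E(D'))}$. By the remarks above, a set has
at most one parent, and we can find it in polynomial time. If
$E(D)=\{1,\ldots,j\}$ with $j\geq1$, the parent of $D$ is $D\setminus A_j$.

If $E(D)=\{1,\ldots,j\}$ with $j\geq0$, let $b(D)$ be the string of length $j$
whose $i$-th bit is the second coordinate of the least element of $D\cap A_i$.
Such a set is {\em live} if $j<r$ and $|D\cap A_i|<2N$ for all $i$. A live set
has fewer than $K$ elements, and its parent, if any, is live.

For a message $\mu$, let $p_\mu$ be the polynomial over $\mathbb{F}_q$, of
degree less than $2N$, whose coefficients are the bits of $\mu$. The {\em
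offer} of $D$ is
\[
O(D)=\begin{cases}
\{(|b|+1,\,c(b),\,\xi,\,p_{\mu(b)}(\xi)):\xi\in\mathbb{F}_q\}, &
\mbox{if $D$ is live and $b=b(D)$},\\
A_{\nu(E(D))}, & \mbox{if $D$ is not live}.
\end{cases}
\]
In both cases $O(D)\subseteq A_{\nu(E(D))}$ and $|O(D)|\geq K$. The offer of a
live set is a Reed--Solomon codeword, so any $2N$ of its elements yield the
message by interpolation.

By induction on size, we say that $D$ is {\em covered} if it has a parent $D'$
that is not covered and $D\setminus D'\subseteq O(D')$. For each set $D'$ that
is not covered, its {\em cell} consists of all $D$ such that
\[
D'\subseteq D\subseteq D'\cup O(D')\qquad\mbox{and}\qquad|D|\leq K.
\]
Every member of this cell other than $D'$ is covered and has the parent $D'$.
Conversely, every covered set lies in the cell of its parent. Hence, the cells
partition the family of sets with at most $K$ elements. For a $K$-element set
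$Z$ in the cell of $D'$, we define $\fr(Z)$ to be the longest initial segment
of $O(D')$ contained in $Z$. In particular, $\fr(Z)=\emptyset$ if $Z$ is not
covered.

\begin{lemma}\label{unique}
Every set $D$ with $|D|\leq K$ has exactly one completion. The completion of
the empty set consists of the first $K$ elements of $O(\emptyset)$.
\end{lemma}
Proof. Let $Z$ be a completion of $D$, and let $Z$ lie in the cell of $D'$.
Since $\fr(Z)\subseteq O(D')$ is disjoint from $D'$, we have
$D'\subseteq D\subseteq Z$. So $D$ lies in the same cell, and $D$ determines
$D'$. Moreover, $Z\setminus D=\fr(Z)\setminus D$ is an initial segment of
$O(D')\setminus D$. Thus, $Z$ is obtained by adding to $D$ the first $K-|D|$
elements of $O(D')\setminus D$. Conversely, if $D$ lies in the cell of $D'$,
then these elements exist, because $|O(D')|\geq K$, and adding them gives a
completion. Finally, the empty set is not covered. \hfill$\Box$

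\medskip
Finding the cell of a small set may be as hard as the instance of \Line. The
point of the construction is that a set with $K$ elements always carries
enough information to find its cell.

\begin{lemma}\label{compute}
The function $\fr$ is computable in polynomial time.
\end{lemma}
Proof. Let $|Z|=K$. It suffices to decide whether $Z$ is covered and, if so, to
compute the offer of its parent. Compute the sequence $D_0,\ldots,D_s=Z$ in
which $D_0$ has no parent and each set is the parent of the next one. The
offers of sets that are not live are whole blocks. So, if no $D_i$ is live, we
simply apply the definition to $D_0,\ldots,D_s$ in turn.

Otherwise, $D_0=\emptyset$ and $E(D_i)=\{1,\ldots,i\}$ for all $i$, and the
live members are $D_0,\ldots,D_j$ for some $j<s$. Write $b_i=b(D_i)$. To {\em
resolve} $D_i$ will mean to decide whether it is covered and, if so, to compute
$O(D_{i-1})$. It is enough to resolve $D_{j+1}$, as the offers of
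$D_{j+1},\ldots,D_s$ are whole blocks.

We claim that, for $i\leq j+1$, we can resolve $D_i$ if we know $\mu(b_i)$. The
set $D_0$ is not covered. For $i>0$, apply Lemma \ref{search}(2). If the last
bit of $b_i$ is not $c(b_{i-1})$, then the least element of $D_i\cap A_i$ is
not in $O(D_{i-1})$, and $D_i$ is not covered. Otherwise, we obtain
$\mu(b_{i-1})$ and $O(D_{i-1})$. We then resolve $D_{i-1}$ by a single
recursive call and apply the definition. This proves the claim.

If $j+1=r$, then $\mu(b_{j+1})$ is empty, and the claim resolves $D_{j+1}$. If
$j+1<r$, then, as $D_{j+1}$ is not live, the set $Y=D_{j+1}\setminus D_j$ has
at least $2N$ elements. We try to recover a message from the first $2N$ of them
by interpolation, and we test whether it is $\mu(b_j)$, using Lemma
\ref{search}(1). If either step fails, then $Y\not\subseteq O(D_j)$, and
$D_{j+1}$ is not covered. If both succeed, we know $O(D_j)$, and the claim
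tells us whether $D_j$ is covered. This resolves $D_{j+1}$. \hfill$\Box$

\begin{theorem}\label{hard}
For every $\cal T$, the problem \Line\ reduces to computing the revision of a
consistent valuation under a deterministic acyclic program.
\end{theorem}
Proof. The set $A$ has polynomial size, and Lemma \ref{compute} gives a circuit
for $\fr$. Let $P$ be the program from Lemma \ref{slice}. By Lemma
\ref{unique}, $P$ is deterministic. Let $I_0$ assign $\top$ to $\inn(a)$ for
all $a\in A$, and $\bot$ to all other revision atoms. It is consistent, and
$D(I_0)=\emptyset$. If $R$ is its revision, then $D(R)$ consists of $K\geq2N$
elements of $O(\emptyset)$. Interpolation yields the message of the empty
string, and hence $v_{2^d}$. \hfill$\Box$

\medskip
Theorem \ref{main} follows from Theorems \ref{conp}, \ref{member},
\ref{conphard} and \ref{hard}.

\begin{remark}\label{cons}{\rm
The revisions under $P$ may be inconsistent on gates, because of the facts
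$\out(g)\lar$. These facts serve only to erase the initial values of gates, and
a valuation $J\leq I_0$ has nothing there to erase. Let us delete them. The
proof of Lemma \ref{slice} then shows that the program is deterministic below
$I_0$. For the revision $R$ of $J\leq I_0$ we get $R(\out(g))=\bot$ for
$g\notin A$, and $R(\inn(a))\leq\overline{R(\out(a))}$ for $a\in A$. Thus, the
problem of Theorem \ref{member} is \PU-complete even if all valuations below
$I$, and all their revisions, are consistent.
}\end{remark}

\section{Logic programs}\label{lp}

Revision programs are closely related to logic programs with the stable model
semantics \cite{gl88,mt98}. The input to a logic program is a set of facts. We
call a finite propositional normal program $\Pi$ {\em uniformly deterministic}
if $\Pi\cup F$ has exactly one stable model for every set $F$ of its atoms.
Stratified programs have this property. Since facts may now be added for
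auxiliary atoms, and cannot be erased, the lower bound needs a different use of
Lemma \ref{search}.

\begin{theorem}\label{lpthm}
Deciding whether a finite propositional normal program is uniformly
deterministic is coNP-complete. Computing the stable model of a program
promised to be uniformly deterministic is \PU-complete.
\end{theorem}
Proof. If $M$ is a stable model of $\Pi\cup F$ and $p\in M\setminus F$, then $M$
is a stable model of $\Pi\cup F\cup\{p\}$. So Lemma \ref{withdraw} holds with
the sets $F$, ordered by reverse inclusion, in place of valuations, and with $F$
in place of $\cl_P(J)$. The proofs of Theorems \ref{conp} and \ref{member} now
give the upper bounds.

For coNP-hardness, take a formula with clauses $1,\ldots,n$. For each clause $i$
write a rule that derives a new atom $e_i$ if the clause is false, and add
$z\lar\nott z,\nott e_1,\ldots,\nott e_n$. If the formula is unsatisfiable,
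some $e_i$ is derived whatever facts are added, and the stable model is unique.
Adding a satisfying assignment as facts leaves no stable model.

It remains to encode an instance of \Line. We keep the notation of Lemma
\ref{search}. Let $1\leq j\leq r$. By part (1) of the lemma, there is a circuit
that accepts $(b,\beta,x)$, where $|b|=j-1$, precisely when $\beta=c(b)$ and
$x=\mu(b)$. Introducing a variable for each gate, we get a 3CNF formula
$\Phi_j(b,\beta,y)$ that has exactly one solution $(\beta,y)$ for each $b$. In
this solution $\beta=c(b)$, and $y$ contains $\mu(b)$. The solution can be
computed from $b$ and $\mu(b)$ in polynomial time.

The {\em data atoms} of stage $j$ are the tuples $(j,\beta,i,\varepsilon)$,
where $\beta$ and $\varepsilon$ are bits and $i$ indexes a variable $y_i$ of
$\Phi_j$. For a set $M$ of atoms, let $M_j$ be the set of its data atoms of
stage $j$. Let $\beta_j(M)$ be 1 if some member of $M_j$ has the second
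coordinate 1, and 0 otherwise. Let
\[
O_j(M)=\{(j,\beta,i,y_i): i\mbox{ indexes a variable of }y\},
\]
where $(\beta,y)$ is the solution of $\Phi_j$ for
$b=\beta_1(M)\cdots\beta_{j-1}(M)$. This set depends only on
$M_1,\ldots,M_{j-1}$. We need two observations.

First, the condition $M_j\neq O_j(M)$ is expressed by a DNF formula $\Delta_j$
of polynomial size over data atoms. It says that $M_j$ has no atom for some
$i$, or two atoms for some $i$, or two atoms with different second coordinates,
or that some clause of $\Phi_j$ is false. In the last case $b$ and $\beta$ are
read as $\beta_1(M),\ldots,\beta_j(M)$, and $y_i$ is read as
$(j,0,i,1)\vee(j,1,i,1)$. Each of these is a disjunction of atoms, and a clause
involves at most three of them.

Second, for $2\leq j\leq r+1$ there is a circuit $\Gamma_j$ of polynomial size
over the data atoms of stages up to $j$, with the following property. If
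$j=r+1$ or $M_j=O_j(M)$, then its output gate $o_j$ is true precisely when
$M_{j-1}\subseteq O_{j-1}(M)$. Indeed, the inclusion holds if $M_{j-1}$ is
empty. Otherwise, we read the message of $\beta_1(M)\cdots\beta_{j-1}(M)$ from
$M_j$ (it is empty if $j=r+1$) and apply Lemma \ref{search}(2). If
$\beta_{j-1}(M)$ is not the expected bit, the inclusion fails. If it is, we
compute $O_{j-1}(M)$ and compare.

For $1\leq j\leq r+1$, {\em stage} $j$ consists of a new atom $a_j$, its data
atoms (none if $j=r+1$) and the non-input gates of $\Gamma_j$ (none if $j=1$).
Let $\gamma_j$ stand for $a_j,\nott a_{j+1},\ldots,\nott a_{r+1}$. The program
$\Pi$ has the following rules.
\begin{enumerate}
\item[(a)] The fact $a_1$, and $a_j\lar p$ for each data atom or gate $p$ of
stage $j$.
\item[(b)] $a_{j+1}\lar a_j,\delta,\nott o_{j+1}$, for $j\leq r$ and each term
$\delta$ of $\Delta_j$.
\item[(c)] $p\lar\gamma_j,\nott p',\nott p'',\nott p'''$, whenever
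$p,p',p'',p'''$ are the four data atoms with the same $j$ and $i$.
\item[(d)] The usual rules that evaluate the gates of $\Gamma_j$, with $\nott$
for negation and with $\gamma_j$ added to each body.
\end{enumerate}

Fix a set $F$ of atoms. Let $\ell$ be the last stage that meets $F\cup\{a_1\}$.
Put $k^*=\ell$ if $\ell=r+1$ or $F_\ell\subseteq O_\ell(F)$, and $k^*=\ell+1$
otherwise. Let $M$ be a stable model of $\Pi\cup F$, and let $k$ be the largest
index with $a_k\in M$. By (a), $M$ has no atoms of later stages, so
$k\geq\ell$. For $j<k$ the condition $\gamma_j$ fails, so $M$ and $F$ have the
same data atoms and gates in stage $j$. If $k\leq r$, then $\Delta_k$ is false
in $M$, since otherwise (b) would give $a_{k+1}$. So in that case
$F_k\subseteq M_k=O_k(F)$.

We claim that $k=k^*$. If $k=\ell$, this has just been shown. Let $k>\ell$. Then
$F$ has no atom of stage $k$, so the gates of $\Gamma_k$ have their correct
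values in $M$. Moreover, every rule for another atom of stage $k$ has $a_k$ in
its positive body. Hence, in the reduct, $a_k$ is first derived by a rule of
type (b), and $o_k\notin M$. It follows that
$F_{k-1}\not\subseteq O_{k-1}(F)$. In particular, $F_{k-1}$ is not empty, so
$k-1=\ell$ and $k=k^*$.

Thus, $F$ determines $k$ and all data atoms of $M$. It determines the gates of
stage $k$, in the order of the circuit, as a gate is in $M$ precisely when it is
in $F$ or its inputs make it true. Through (a) and (b), it also determines the
status of $a_1,\ldots,a_{k-1}$, one after another. So there is at most one
stable model.

Conversely, let $M$ be the set just described, with $k=k^*$. It satisfies all
rules. The reduct derives its atoms of stages before $k$, stage by stage. It
then derives $a_k$. If $k=\ell$, it does so from $F$ and (a). If $k=\ell+1$, it
does so by (b), since $a_\ell\in M$, $M_\ell=F_\ell\neq O_\ell(F)$ and
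$o_k\notin M$. Finally, (c) and (d) derive the rest of stage $k$. Hence, $M$ is
stable, and $\Pi$ is uniformly deterministic.

For $F=\emptyset$ we have $k^*=1$. So the stable model of $\Pi$ contains
$O_1(\emptyset)$, from which we read $v_{2^d}$. \hfill$\Box$

\section{A tractable case}\label{easy}

In Section \ref{lower} uniqueness survives the withdrawal of information, and in
Section \ref{lp} it survives the addition of facts. We now require both at once.
For a valuation $F$, let $P\cup F$ denote $P$ together with the facts
$(l\cln F(l))\lar$. The operator $f(B)=-T_P(\cl_P(B))$ reverses the ordering.
Consider the iteration
\begin{equation}\label{iter}
(F,J)\ \mapsto\ \bigl(F\oplus(J\otimes f(J)),\ F\oplus(J\otimes f(F))\bigr),
\end{equation}
started with the least valuation as $F$ and with $J=I$. It is a form of Van
Gelder's alternating fixpoint construction \cite{vg93}; for well-founded
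semantics of unannotated revision programs, see \cite{piv05}.

\begin{theorem}\label{poly}
Let ${\cal T}={\cal T}_X$ with the set-theoretic complement, let $P$ be acyclic,
and let $I$ be consistent. Suppose that $J$ has exactly one
$(P\cup F)$-justified revision whenever $F\leq J\leq I$. Then the iteration
(\ref{iter}) reaches a pair $(B,B)$ in at most $|U|\,|X|$ steps, and $\cl_P(B)$
is the $P$-justified revision of $I$.
\end{theorem}
Proof. We view valuations as sets of pairs (revision atom, expert). Since $I$ is
consistent, $|I|\leq|U|\,|X|$. Let $F\subseteq J\subseteq I$. Then
$J\subseteq -I\subseteq -F$. So the second equation of Lemma \ref{char}, for
$P\cup F$ and $J$, says that $R=B\cup T_P(R)$, where
$B=F\cup(J\cap -T_P(R))$. As $P$ is acyclic, for a given $B$ the equation
$R=B\cup T_P(R)$ has the single solution $R=\cl_P(B)$. The first equation of the
lemma then follows from $B\subseteq J\cap R$. Thus, $B\mapsto\cl_P(B)$ is a
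bijection from the solutions of
\begin{equation}\label{face}
B=F\cup(J\cap f(B))
\end{equation}
to the $(P\cup F)$-justified revisions of $J$. Hence, (\ref{face}) always has
exactly one solution.

Let $B^*$ be the solution for the pair $(\emptyset,I)$. Since $f$ reverses the
ordering, the iteration preserves $F\subseteq B^*\subseteq J$, while $F$ grows
and $J$ shrinks. It remains to show that it cannot stop with $F\neq J$. Suppose
that it does. Then $J\setminus F$ is disjoint from $f(J)$ and contained in
$f(F)$.

For $F\subseteq B\subseteq J$, let $s(B)$ be the set of elements of
$J\setminus F$ on which $B$ and $f(B)$ differ. By the unique solvability of
(\ref{face}), each face $[F',J']$ of the cube $[F,J]$ has exactly one vertex $B$
with $s(B)\cap(J'\setminus F')=\emptyset$. That is, $s$ is the outmap of a unique
sink orientation. Szab\'o and Welzl \cite{sw01} proved that every such map is
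injective. But $s(F)=s(J)=J\setminus F$, a contradiction. \hfill$\Box$

\medskip
The assumption on the lattice cannot simply be dropped.

\begin{example}\label{chain}{\rm
Let ${\cal T}=\{0,\frac12,1\}$ with $\overline{\alpha}=1-\alpha$. Let $P$ consist
of the rules $(\out(a)\cln\alpha)\lar(\inn(a)\cln\alpha)$ for
$\alpha=\frac12,1$, and let $I(\inn(a))=1$ and $I(\out(a))=0$. Identify a
valuation below $I$ with its value on $\inn(a)$. Equation (\ref{face}) becomes
$B=\max(F,\min(J,1-B))$. Its only solution is the point of $[F,J]$ nearest to
$\frac12$, so all the revisions in question are unique. However, the iteration
never leaves the pair $(0,1)$.
}\hfill$\Box$
\end{example}

\section{Conclusions and further research}\label{concl}

We have determined the cost of updates that are guaranteed to have one outcome.
For finite annotated revision programs over finite lattices, and for
propositional normal logic programs, the guarantee is coNP-complete to check, and
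the outcome is \PU-complete to compute. Distributivity entered only through the
reduct and Lemma \ref{char}. If the two equations of that lemma are taken as the
definition of a revision, Theorem \ref{main} holds, with the same proof, for all
nontrivial finite lattices with a De Morgan complement.

Several questions remain. First, one may require that every consistent valuation
have exactly one consistent revision. The arguments of Section \ref{upper} apply
when restricted to consistent valuations and revisions. Remark \ref{cons},
however, gives a matching lower bound only when the requirement is imposed below
the given valuation.

Second, we do not know the complexity of computing the revision under the
uniqueness hypothesis of Theorem \ref{poly} when the program has cycles or the
lattice is not a Boolean algebra. Example \ref{chain} shows that, for chains, the
iteration (\ref{iter}) is not enough.

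Finally, our upper bounds use the fact that revisions can be verified in
polynomial time. This is not to be expected when rules have disjunctions in their
heads, and deterministic disjunctive programs remain to be studied.

\end{document}
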